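# Exact and Robust Blind Inversion of Polynomial Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent sources cannot in general be recovered from a nonlinear mixture $X=f(S)$. We show that they can for almost every invertible polynomial map $f$ of $\mathbb R^d$ of a given odd degree $D\ge3$. Suppose that each source has a nonzero absolutely continuous part. Then the law of $X$ at a single time determines $f$ among all invertible polynomial maps of degree at most $D$, up to order, scale and offset of the sources, exactly when at most one source is Gaussian. In that case, and under a prior condition bound on $f$, a minimum-contrast procedure inverts the mixture with an error at most proportional to the Prokhorov distance from the model. No moments, smoothness or temporal dependence are needed.

For mixing maps with a polynomial left inverse we prove identifiability without genericity, for all sources with infinite supports of which at most one is Gaussian. Here stability is more demanding. With two spare sensors and all moments finite, separation is Lipschitz stable in every degree if and only if at most one source has a rational score. Otherwise no Hölder exponent is valid in all degrees.

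## 1. Introduction

Blind source separation asks for the following:

$$\text{given the law of } X=f(S), \text{ where } S \text{ has independent components, recover } f^{-1}. \tag{1.1}$$

For linear $f$, the Darmois–Skitovich theorem shows that this is possible, up to order and scale, precisely when at most one component of $S$ is Gaussian [6, 8]. For unrestricted nonlinear $f$ it is impossible [11]. Polynomial maps are the most obvious class between these extremes, and they already show both kinds of behaviour.

**Example 1.1 (Cubic Sensors).** Let $G_1,G_2$ be independent standard Gaussians and define $S_i$ by $S_i+S_i^3=G_i$. The $S_i$ are independent and non-Gaussian, with smooth positive densities. Put $f(x)=(x_1+x_1^3,\,x_2+x_2^3)$. For every rotation $Q$, the invertible cubic maps $f$ and $Q\circ f$ produce the same observed law. Is such ambiguity typical of polynomial mixtures? If not, does their inversion survive weak dependence between the sources, noise and outliers? ♦

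The second question is due to Schell [17]. He defined robustness of blind inversion as continuity under violations of the model, with the topology of weak convergence as a benchmark. For linear mixtures he proved Hölder continuity with respect to a premetric built from signature moments, and he left exact and robust inversion of polynomial mixtures open [17, Sect. 6.4].

Most identifiability theorems for nonlinear mixtures rely on temporal structure or side information [9, 10, 18]. Those that do not restrict the mixing to post-nonlinear [19] or conformal [3] maps, or else restrict the sources. Kivva et al. [14] treat Gaussian mixtures under piecewise affine maps. Manring and Huang [16] treat analytic maps, for components with a known common density that has kinks. For polynomial maps, Castella [4] considers finite alphabets and Ehsandoust et al. [7] Gaussian signals. Ahuja et al. [2] obtain identifiability up to affine maps when the coefficient matrix has full column rank, which takes one sensor per monomial. None of these results covers a typical polynomial map of $\mathbb R^d$ to itself with general non-Gaussian sources.

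Our main result is that the linear criterion remains valid for almost every invertible polynomial map of odd degree $D\ge 3$, within the class of all invertible maps of degree at most $D$. The exceptional maps lie in an algebraic set that does not depend on the source (Section 3), and the components of the source need only have nonzero absolutely continuous parts (Theorem 4.1). Given a condition bound, the inversion is Lipschitz at the model in the Prokhorov metric (Theorem 4.3). The reason is that an invertible polynomial map still has complex critical points. Two different explanations of the data force the source densities to continue analytically, and the continuation detects the complex critical values.

We then drop genericity for maps that have a polynomial left inverse. A polynomial Darmois–Skitovich theorem gives identifiability for laws with infinite supports, discrete ones included (Theorem 4.4). Under moment assumptions, Theorem 4.6 determines when this inversion is Lipschitz in all degrees. Section 5 gives statistical applications. The longer proofs are in the appendix.

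**Convention 1.2.** Throughout, $d\ge2$. A signal $(S_t)$ is mixed instantaneously, $X_t=f(S_t)$, and only its law at time $0$ is used. We therefore work with laws on $\mathbb R^d$. Evaluation at time $0$ does not increase Prokhorov distances, so our upper bounds also hold for laws on path space. We write $f'$ for the Jacobian matrix and $J_f=\det f'$. The constants $c,C>0$ may change from line to line.

## 2. The Problem of Polynomial Blind Source Separation

### 2.1. Sources and Accuracy

**Definition 2.1.** A *source* is a product probability measure $\mu=\mu^1\otimes\dots\otimes\mu^d$ on $\mathbb R^d$ whose factors have infinite supports. It is *non-singular* if every factor has a nonzero absolutely continuous part.

A polynomial that vanishes on the support of a source is zero. We use this repeatedly.

Let $\tilde{\mathrm M}_d$ be the group of maps $x\mapsto Mx+b$ in which $M$ is *monomial*, that is, a permutation matrix times an invertible diagonal matrix. These maps send sources to sources, so $f$ can at best be determined up to the orbit $f\circ\tilde{\mathrm M}_d$. We use the linear theory in the following form, which needs no moments [6, 8].

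> **(L)** If a source $\mu$ has at most one Gaussian factor, $h$ is an affine bijection and $h_*\mu$ is a product measure, then $h\in\tilde{\mathrm M}_d$. If $\mu$ has two Gaussian factors, some affine bijection outside $\tilde{\mathrm M}_d$ preserves $\mu$.

### 2.2. An Independence Defect for the Weak Topology

The Prokhorov metric $\pi$ metrises weak convergence. By Strassen's theorem, $\pi(\lambda,\tilde\lambda)\le\varepsilon$ if and only if the two laws have a coupling with $\mathbb P(|Y-\tilde Y|>\varepsilon)\le\varepsilon$.

As in characteristic-function methods for linear mixtures [5], we measure the dependence in a law $\lambda$ with marginals $\lambda^i$ by

$$\delta_\perp(\lambda)=\int_{\mathbb R^d}\Big|\hat\lambda(\xi)-\prod_i\hat\lambda^i(\xi_i)\Big|\,\frac{d\xi}{(1+|\xi|)^{d+2}} .$$

**Lemma 2.2.** *The defect $\delta_\perp$ vanishes exactly on product measures, and it is Lipschitz with respect to $\pi$. For $\varphi=\varphi_1\otimes\dots\otimes\varphi_d$ with $\varphi_i\in C_c^\infty(\mathbb R)$,*

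$$\Big|\lambda(\varphi)-\prod_i\lambda^i(\varphi_i)\Big|\le\delta_\perp(\lambda)\,\sup_\xi\,(1+|\xi|)^{d+2}|\hat\varphi(\xi)| . \tag{2.1}$$

*Proof.* The first claim is the Fourier criterion for independence. A coupling as above gives $|\hat\lambda(\xi)-\hat{\tilde\lambda}(\xi)|\le(2+|\xi|)\varepsilon$, and likewise for the marginals, which proves the second. Fourier inversion gives (2.1). ∎

## 3. Generic Polynomial Mixing Maps

Fix an odd integer $D\ge3$. Let $\mathcal P_D$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $D$, with the Euclidean norm $\|\cdot\|$ on coefficients. We also regard its elements as maps of $\mathbb C^d$. The homogeneous part of $f$ of degree $D$ is denoted by $f_{\rm top}$.

**Definition 3.1.** Let $N_f=\{(x,\tilde x)\in\mathbb C^{2d}: x\ne\tilde x,\ f(x)=f(\tilde x)\}$. A map $f\in\mathcal P_D$ is *generic* if

- **(G1)** $f_{\rm top}$ has no zero in $\mathbb C^d\setminus\{0\}$;
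- **(G2)** $J_f$ is irreducible over $\mathbb C$;
- **(G3)** $N_f\cap\{J_f(x)=J_f(\tilde x)=0\}$ has dimension at most $d-2$;
- **(G4)** $N_f\cap\{x_i=\tilde x_i\}$ has dimension at most $d-1$ for each $i$.

Under (G1), a general complex fibre has $D^d$ points. Since the non-real points of a fibre over a real value come in pairs, a generic map of even degree would never be injective on $\mathbb R^d$. This is why $D$ is odd.

The analogue of a bound on the condition number of a matrix is membership of the compact set

$$\Theta_\kappa=\big\{g\in\mathcal P_D:\ \|g\|\le\kappa,\ \ |J_g(y)|\ge\kappa^{-1}(1+|y|)^{d(D-1)}\text{ for all }y\in\mathbb R^d\big\}.$$

The set $\Theta_{2\kappa}$ contains a neighbourhood of $\Theta_\kappa$. The next three lemmas are proved in Appendix A.

**Lemma 3.2.** *The non-generic maps lie in a proper algebraic subset of $\mathcal P_D$. The set $\bigcup_\kappa\Theta_\kappa$ is open and non-empty, and it contains Lebesgue-almost every map in $\mathcal P_D$ that is injective on $\mathbb R^d$.*

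**Lemma 3.3.** *The maps in $\Theta_\kappa$ are diffeomorphisms of $\mathbb R^d$ with uniformly Lipschitz inverses. For $g,\tilde g\in\Theta_\kappa$, the map $k=\tilde g^{-1}\circ g$ satisfies*

$$|k(y)-y|\le C\|g-\tilde g\|(1+|y|),\qquad \|k'(y)-I\|\le C\|g-\tilde g\|,$$

*where $C=C(d,D,\kappa)$.*

For generic $f$, write

$$R=\{x\in\mathbb C^d:J_f(x)=0\},\qquad \Delta=f(R).$$

A property holds at a *general* point of an irreducible variety if it holds outside a proper algebraic subset.

**Lemma 3.4.** *Let $f$ be generic, and let $g\in\mathcal P_D$ satisfy $J_g\not\equiv0$. The choice $g=f$ is allowed.*

*(i) On $\mathbb C^d$ we have $|f(x)|\ge c|x|^D-C$. The sets $R$ and $\Delta$ are irreducible hypersurfaces, of degrees $d(D-1)$ and $d(D-1)D^{d-1}$ respectively.*

*(ii) If $Y$ is an irreducible hypersurface and $\Delta\subseteq\overline{g(Y)}$, then $\deg Y\ge d(D-1)$. In particular, $Y$ is not a hyperplane.*

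*(iii) Let $z$ be a general point of $\Delta$, with local coordinates $(w,\bar z)$ in which $\Delta=\{w=0\}$. Then $g$ is proper over a neighbourhood of $z$, and $g^{-1}(z)$ is finite. Near each point of this fibre there are holomorphic coordinates in which*

$$g(t,\bar z)=(t^e,\bar z)\quad\text{for some integer } e\ge1. \tag{3.1}$$

We call $e$ the *index* of $g$ at that point.

## 4. Robust Polynomial Independent Component Analysis

### 4.1. Exact Blind Inversion

**Theorem 4.1 (Blind Inversion).** *Let $f\in\mathcal P_D$ be generic and injective on $\mathbb R^d$, and let $\mu$ be a non-singular source. Suppose that*

$$f_*\mu=g_*\nu$$

*for some $g\in\mathcal P_D$ that is injective on $\mathbb R^d$ and some product measure $\nu$. Then $g=f\circ k$ for an affine bijection $k$.*

*Consequently, $f_*\mu$ determines the orbit $f\circ\tilde{\mathrm M}_d$ among all injective maps in $\mathcal P_D$ if and only if at most one factor of $\mu$ is Gaussian.*

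*Proof.* The first assertion is proved in Appendix B. It gives $\mu=k_*\nu$, so the second follows from (L). ∎

The competitor $g$ need not be generic. Example 1.1, where $J_f$ is reducible, shows that some condition on $f$ is necessary. The degree bound on $g$ is necessary too. Indeed, if $S_i=G_i+G_i^3$ with independent standard Gaussians $G_i$, then $f(S)$ is an injective polynomial mixture, of degree $3D$, of any rotation of $G$.

### 4.2. A Robust Inversion

For a law $\lambda$ on $\mathbb R^d$ define

$$\phi_\lambda(g)=\delta_\perp\big((g^{-1})_*\lambda\big),\qquad \Phi(\lambda)=\operatorname*{arg\,min}_{g\in\Theta_\kappa}\phi_\lambda(g). \tag{4.1}$$

The contrast is continuous in $g$, so the minimum is attained whenever $\Theta_\kappa\neq\emptyset$. We first show that the ambiguity left by Theorem 4.1 is also the only one to first order. Call $\varphi_i\in C_c^\infty(\mathbb R)$ *centred* if $\mu^i(\varphi_i)=0$.

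**Lemma 4.2.** *Let $f\in\Theta_\kappa$ be generic, and let $\mu$ be a source with at most one Gaussian factor. Let $W\in\mathcal P_D$ and $V=(f')^{-1}W$. Suppose that*

$$\mu(V\cdot\nabla\varphi)=0 \tag{4.2}$$

*for every product test function $\varphi$ with two centred factors. Then each $V_i$ is an affine function of $x_i$ alone.*

*Proof.* *Step 1: a rational identity.* Fix test functions $\chi_i$ with $\mu^i(\chi_i)=1$. Every test function on $\mathbb R$ is a multiple of $\chi_i$ plus a centred one. Expanding products and using (4.2), we find distributions $\eta_i$ on $\mathbb R$ such that

$$\operatorname{div}(V\mu)=\sum_i\mu^1\otimes\dots\otimes\eta_i\otimes\dots\otimes\mu^d. \tag{4.3}$$

The left side is $(\operatorname{div}V)\mu+\sum_iV_i\,\partial_i\mu$. Its coefficients become polynomials after multiplication by $J_f^2$. Thus $J_f^2$ times (4.3) is an identity in the algebraic tensor product $\mathcal D'(\mathbb R)^{\otimes d}$, which is a subspace of $\mathcal D'(\mathbb R^d)$.

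No nonzero polynomial annihilates $\mu^i$, so $\mu^i$ is nonzero in the vector space $\mathbb R(x_i)\otimes_{\mathbb R[x_i]}\mathcal D'(\mathbb R)$. Hence there is an $\mathbb R[x_i]$-linear map $L_i:\mathcal D'(\mathbb R)\to\mathbb R(x_i)$ with $L_i\mu^i=1$. Apply $L_1\otimes\dots\otimes L_d$ and divide by $J_f^2$. This gives an identity of rational functions

$$\operatorname{div}V+\sum_i s_i(x_i)V_i=\sum_i r_i(x_i), \tag{4.4}$$

where $s_i=L_i((\mu^i)')$ and $r_i=L_i\eta_i$.

*Step 2: $V$ is affine.* Since $R$ is not a hyperplane, the $s_i(x_i)$ and $r_i(x_i)$ are holomorphic at a general point of $R$. Use the coordinates (3.1) for $f$ there. As $f'V=W$ is holomorphic, only the $t$-component of $V$ can have a pole. If this pole had order $n\ge1$, then $\operatorname{div}V$ would have a pole of order $n+1$, contradicting (4.4).

Now $J_fV$ is polynomial and $J_f$ is irreducible, so $V$ is polynomial. By (G1), $\det f_{\rm top}'\not\equiv0$. Therefore $\deg W=D-1+\deg V$ unless $V=0$, and so $V(x)=Ax+b$.

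*Step 3: $A$ is diagonal.* Let $i\ne j$. In (4.2) take centred factors $\varphi_i,\varphi_j$, and the $\chi_l$ as the other factors. This gives

$$A_{ij}\,\mu^i(\varphi_i')\,\mu^j(x_j\varphi_j)+A_{ji}\,\mu^i(x_i\varphi_i)\,\mu^j(\varphi_j')=0 .$$

As $\mu^j$ is not a point mass, we can choose $\varphi_j$ with $\mu^j(x_j\varphi_j)\ne0$. If $A_{ij}\ne0$, it follows that $(\mu^i)'=(\alpha+\beta x_i)\mu^i$, where $\beta$ is a multiple of $A_{ji}$. Since $\mu^i$ is a probability measure, it is Gaussian and $\beta<0$. Then $A_{ji}\ne0$, and by symmetry $\mu^j$ is Gaussian too. This is excluded. ∎

**Theorem 4.3 (Robustness).** *Let $f\in\Theta_\kappa$ be generic, and let $\mu$ be a non-singular source with at most one Gaussian factor. There is a constant $C=C(f,\mu,\kappa)$ with the following property. For every law $\lambda$ on $\mathbb R^d$ and every $g\in\Phi(\lambda)$, there is a monomial matrix $M$ with $\|M\|,\|M^{-1}\|\le C$ and*

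$$\sup_{x\in\mathbb R^d}\big\|(g^{-1}\circ f)'(x)-M\big\|\le C\,\pi\big((f^{-1})_*\lambda,\ \mu\big). \tag{4.5}$$

*The distance on the right may be replaced by $\pi(\lambda,f_*\mu)$, or by $\epsilon(\lambda)=\sup_{\Theta_\kappa}|\phi_\lambda-\phi_{f_*\mu}|$.*

With $h=g^{-1}\circ f$ and $v=-h^{-1}(0)$, the bound (4.5) controls $|h(u-v)-Mu|/|Mu|$ uniformly in $u\neq0$. This is the relative error by which robustness is defined in [17].

*Proof.* Write $\phi=\phi_{f_*\mu}$ and $\mathcal O=f\circ\tilde{\mathrm M}_d$. By Lemma 3.3, the maps $m\in\tilde{\mathrm M}_d$ with $f\circ m\in\Theta_{2\kappa}$ are bounded together with their inverses, so they form a compact set. We claim that

$$\phi(g)\ge c\operatorname{dist}(g,\mathcal O)\qquad\text{for all } g\in\Theta_\kappa. \tag{4.6}$$

Suppose not. Then there are $g_n\in\Theta_\kappa$ with $t_n=\operatorname{dist}(g_n,\mathcal O)>0$ and $\phi(g_n)/t_n\to0$. Along a subsequence, $g_n$ converges to a zero of $\phi$, which lies in $\mathcal O$ by Theorem 4.1. Changing the source coordinates by an element of $\tilde{\mathrm M}_d$ preserves all hypotheses, so we may assume that $g_n\to f$.

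For large $n$, let $f\circ m_n$ be a point of $\mathcal O$ nearest to $g_n$. Then $m_n\to\mathrm{id}$. Along a further subsequence,

$$(g_n-f\circ m_n)/t_n\to W,$$

where $W$ is a unit vector orthogonal to the tangent space of $\mathcal O$ at $f$. Put $V=(f')^{-1}W$ and $h_n=m_n\circ g_n^{-1}\circ f$. Lemma 3.3 gives $|h_n(x)-x|\le Ct_n(1+|x|)$. Expanding the identity $g_n\circ m_n^{-1}\circ h_n=f$ then gives $h_n=\mathrm{id}-t_nV+o(t_n)$, locally uniformly.

Let $\lambda_n=(h_n)_*\mu$ and let $\varphi$ be a product test function. For large $n$ the functions $\varphi\circ h_n$ are supported in a fixed compact set. Hence

$$\mu(\varphi)-t_n\,\mu(V\cdot\nabla\varphi)=\lambda_n(\varphi)+o(t_n)=\prod_i\lambda_n^i(\varphi_i)+o(t_n), \tag{4.7}$$

where the last step is (2.1) applied to $\varphi\circ m_n$ and $(g_n^{-1}\circ f)_*\mu$.

Take one centred factor $\varphi_i$, and let the others be the $\chi_l$ from Lemma 4.2. As $\lambda_n^l(\chi_l)\to1$, (4.7) shows that $\lambda_n^i(\varphi_i)=O(t_n)$. So if $\varphi$ has two centred factors, the product in (4.7) is $O(t_n^2)$, and (4.2) follows. By Lemma 4.2, $W=f'V$ is tangent to $\mathcal O$. This contradiction proves (4.6).

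Now let $g\in\Phi(\lambda)$. Since $\phi_\lambda(g)\le\phi_\lambda(f)$ and $\phi(f)=0$, we have $\phi(g)\le2\epsilon(\lambda)$. If $\epsilon(\lambda)$ is small, (4.6) gives $f\circ m\in\mathcal O\cap\Theta_{2\kappa}$ within $C\epsilon(\lambda)$ of $g$. Lemma 3.3 then gives $\|(g^{-1}\circ f\circ m)'-I\|\le C\epsilon(\lambda)$, which is the desired bound with $M=(m')^{-1}$. If $\epsilon(\lambda)$ is not small, take $M=I$ and enlarge $C$.

Finally, the maps $g^{-1}$ and $g^{-1}\circ f$ are uniformly Lipschitz for $g\in\Theta_\kappa$. By Lemma 2.2, $\epsilon(\lambda)$ is at most a constant times either of the two Prokhorov distances. ∎

### 4.3. Mixing Maps with a Polynomial Inverse

Linear maps, and compositions of polynomial shears such as $(x_1,x_2+x_1^2)$, have constant Jacobian determinant and are never generic. For them a different argument applies, which needs no density.

**Theorem 4.4 (Polynomial Darmois–Skitovich Theorem).** *Let $h$ be a polynomial bijection of $\mathbb R^d$ with polynomial inverse, and let $\mu$ be a source. If $h_*\mu$ is a product measure, then $h$ is affine.*

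We now allow $m\ge d$ sensors. For $N\ge1$, let $\Xi_{N,\kappa}$ be the compact set of pairs of polynomial maps $g:\mathbb R^d\to\mathbb R^m$ and $r:\mathbb R^m\to\mathbb R^d$ with $r\circ g=\mathrm{id}$, degrees at most $N$ and norms at most $\kappa$. For a law $\lambda$ on $\mathbb R^m$, let $\Psi(\lambda)$ be the set of minimisers over $\Xi_{N,\kappa}$ of

$$\psi_\lambda(g,r)=\delta_\perp(r_*\lambda)+\int\min\big(1,|g(r(z))-z|\big)\,\lambda(dz).$$

The *cross-talk* $\operatorname{ct}(h)$ of a polynomial map $h$ of $\mathbb R^d$ is its distance, in coefficient norm, from the maps $(q_1(x_{\sigma(1)}),\dots,q_d(x_{\sigma(d)}))$ with polynomials $q_i$ and a permutation $\sigma$.

**Definition 4.5.** A law $\rho$ on $\mathbb R$ has a *rational score* if $(a\rho)'=b\rho$ as distributions, for some polynomials $a\ne0$ and $b$.

Off the zeros of $a$, such a law has an analytic density $p$ with $ap'=(b-a')p$. Gaussian, uniform, gamma and beta laws have rational scores. Laplace, logistic and Poisson laws do not.

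**Theorem 4.6.** *Let $\mu$ be a source with at most one Gaussian factor. In (i) and (ii), let $(f,r_0)\in\Xi_{N,\kappa}$.*

*(i) Every $(g,r)\in\Psi(f_*\mu)$ satisfies $g\in f\circ\tilde{\mathrm M}_d$. If $\lambda_n\to f_*\mu$ weakly and $(g_n,r_n)\in\Psi(\lambda_n)$, then all limit points of the bounded sequence $r_n\circ f$ lie in $\tilde{\mathrm M}_d$.*

*(ii) Suppose that $\mu$ has all moments and that at most one factor has a rational score. Then there is $C$ such that, for all $\lambda$ and all $(g,r)\in\Psi(\lambda)$,*

$$\operatorname{ct}(r\circ f)\le C\,\pi(\lambda,f_*\mu).$$

*(iii) Suppose that $\mu$ has all moments, that two factors have rational scores, and that $m\ge d+2$. Let $f(x)=(x,0)$. For every $\gamma>0$ there are $N,\kappa$ for which no rule $\lambda\mapsto(g,r)\in\Xi_{N,\kappa}$ has both of the following properties:*

- *on input $\tilde g_*\mu$ with $(\tilde g,\tilde r)\in\Xi_{N,\kappa}$, it returns $g\in\tilde g\circ\tilde{\mathrm M}_d$;*
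- *$\operatorname{ct}(r\circ f)=O\big(\pi(\lambda,f_*\mu)^\gamma\big)$ as $\lambda\to f_*\mu$.*

Both theorems are proved in Appendix C. Since $N$ and $\kappa$ are arbitrary, part (i) gives identifiability among polynomially left-invertible maps of all degrees. For uniform sources, part (iii) shows that the best Hölder exponent nevertheless tends to zero as the model grows, even when the true mixture is linear.

## 5. Applications

In Sections 5.1 and 5.2, $f$, $\mu$ and $\Phi$ are as in Theorem 4.3.

### 5.1. Dependence, Noise and Asynchronous Sensors

Suppose that we observe $\tilde X_t=f(\tilde S_t)+\eta_t$. The components of $\tilde S$ may be dependent, and $\eta$ may depend on $\tilde S$ in any way. Thus $\eta$ can describe additive or multiplicative noise, outliers, a non-polynomial distortion of $f$, or the error caused by reading the sensors at different times.

**Proposition 5.1.** *Assume that $\pi(\mathrm{Law}(\tilde S_0),\mu)\le\varepsilon$ and $\mathbb P(|\eta_0|>\varepsilon)\le\varepsilon$. Then for every $g\in\Phi(\mathrm{Law}(\tilde X_0))$ there are a vector $b$ and a monomial matrix $M$, with $\|M\|,\|M^{-1}\|\le C$, such that*

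$$\big|g^{-1}(\tilde X_t)-M\tilde S_t-b\big|\le C\big(\varepsilon|\tilde S_t|+|\eta_t|\big)\qquad\text{for all } t .$$

*Proof.* Since $f^{-1}$ is Lipschitz, the law of $f^{-1}(\tilde X_0)$ is within $C\varepsilon$ of $\mu$. Apply (4.5), put $b=g^{-1}(f(0))$, and use that $g^{-1}$ is Lipschitz. ∎

### 5.2. Statistical Estimation

**Proposition 5.2.** *Suppose that $\mu$ has finite second moments. Let $\lambda_n$ be the empirical law of $n$ independent observations from $f_*\mu$. Then the error in (4.5) is $O_P(n^{-1/2})$, uniformly over $g\in\Phi(\lambda_n)$.*

*Proof.* Fix $\xi$. By Lemma 3.3, the functions $z\mapsto\exp(i\xi\cdot g^{-1}(z))$ are Lipschitz in $g\in\Theta_\kappa$, with the square-integrable constant $C|\xi|(1+|f^{-1}(z)|)$. By the bracketing maximal inequality [20, Example 19.7 and Corollary 19.35], their integrals against $\lambda_n-f_*\mu$ have expected supremum at most $C(1+|\xi|)n^{-1/2}$ in modulus. Integration over $\xi$ gives $\mathbb E\,\epsilon(\lambda_n)\le Cn^{-1/2}$. Now apply Theorem 4.3. ∎

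### 5.3. Extensions and Outlook

Our constants come from compactness arguments and, unlike those in [17], are not explicit. We do not give an efficient algorithm for (4.1). The contrast uses the whole law at one time, so we do not show that finitely many signature moments suffice, as was envisaged in [17]. Two further questions remain open: whether Theorem 4.1 holds for purely singular sources, and which sources are ambiguous under non-generic maps such as that of Example 1.1.

## Appendix A. Proofs of the Lemmas in Section 3

### A.1. Proof of Lemma 3.2

It suffices to show that each of (G1)–(G4) holds on a non-empty Zariski-open set of complex coefficients.

Condition (G1) is the non-vanishing of a resultant. It makes $f_{\rm top}$ finite, hence dominant, so that $\deg J_f=d(D-1)$. Irreducibility is Zariski-open among polynomials of this degree, so one example suffices for (G1) and (G2). Take $f_i=x_i^D/D-x_i+x_{i+1}$, with indices modulo $d$. Then (G1) holds, and

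$$J_f=\prod_i(x_i^{D-1}-1)\pm1 .$$

As a polynomial in $x_1$ this is primitive. It is irreducible by Eisenstein's criterion, applied to the reversed polynomial at the prime $x_2-1$.

For $x\ne\tilde x$, the linear map $f\mapsto(f(x)-f(\tilde x),f'(x),f'(\tilde x))$ is onto, by Hermite interpolation in degree three. So for each such pair, the equations in (G3) have codimension $d+2$ in $f$. The pairs form a set of dimension $2d$. By the theorem on dimensions of fibres, the set in (G3) has dimension at most $d-2$ for general $f$. In (G4) the pairs have dimension $2d-1$ and the equations have codimension $d$, which gives the bound $d-1$.

The set $\bigcup_\kappa\Theta_\kappa$ consists of those $f$ for which $J_f$ has no zero in $\mathbb R^d$ and $\det f_{\rm top}'$ has none in $\mathbb R^d\setminus\{0\}$. It is open and contains $(1+|x|^{D-1})x$.

If $f$ is injective, it preserves or reverses orientation everywhere, say $J_f\ge0$. If moreover $f\notin\bigcup_\kappa\Theta_\kappa$, then $f'(x)$ is singular at some real $x$, or $f'_{\rm top}(x)$ is singular at some real $x\ne0$. An arbitrarily small change of $f$ makes the determinant of that matrix negative, and then $J_f$ takes negative values. So $f$ lies on the boundary of the semialgebraic set $\{f:J_f\ge0\}$, and this boundary is a null set. ∎

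### A.2. Proof of Lemma 3.3

Cramer's rule gives

$$\|g'(y)^{-1}\|\le C(1+|y|)^{1-D}. \tag{A.1}$$

Letting $|y|\to\infty$, we get $\|g_{\rm top}'(y)^{-1}\|\le C$ on the unit sphere. Euler's identity then gives $|g_{\rm top}(y)|\ge c|y|^D$, so $1+|g(y)|\asymp(1+|y|)^D$. Thus $g$ is a proper local diffeomorphism of $\mathbb R^d$, hence a diffeomorphism, and its inverse is Lipschitz by (A.1). Also $1+|k(y)|\asymp1+|y|$, and $k'$ is bounded. This proves both estimates when $\|g-\tilde g\|$ is bounded below.

Otherwise the segment $g_s=g+s(\tilde g-g)$ lies in $\Theta_{2\kappa}$. The point $y_s=g_s^{-1}(g(y))$ satisfies $\dot y_s=-g_s'(y_s)^{-1}(\tilde g-g)(y_s)$, and (A.1) gives the first estimate. The second follows from the first, (A.1) and

$$k'(y)-I=\tilde g'(k(y))^{-1}\big(g'(y)-\tilde g'(k(y))\big). \qquad ∎$$

### A.3. Proof of Lemma 3.4

(i) By (G1), the growth bound holds and $f$ extends to a finite morphism of $\mathbb P^d$ given by forms of degree $D$. By (G2), $R$ is irreducible of degree $d(D-1)$. By (G3), $f|_R$ is injective outside a subset of smaller dimension, hence birational onto $\Delta$. The projection formula gives $\deg\Delta=D^{d-1}\deg R$.

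(ii) Here $\overline{g(Y)}=\Delta$. The preimage in $Y$ of a general line is cut out by $d-1$ equations of degree at most $D$. Bézout's inequality gives $\deg\Delta\le D^{d-1}\deg Y$.

(iii) We use Jelonek's theorem [13]. For a dominant polynomial map $g$ of $\mathbb C^d$, the points over which $g$ is not proper form either the empty set or a hypersurface of degree at most $\prod_i\deg g_i/\min_i\deg g_i$. This number is at most $D^{d-1}$, so the set does not contain $\Delta$.

Remove this set from $\Delta$, together with the singular points of $\Delta$. Remove also the images of the singular locus of $g^{-1}(\Delta)$ and of those components of $g^{-1}(\Delta)$ that do not dominate $\Delta$. Finally remove the critical values of $g:g^{-1}(\Delta)\to\Delta$. All removed points lie in a proper algebraic subset of $\Delta$.

Over a remaining point $z$, the hypersurface $g^{-1}(\Delta)$ is smooth and maps locally biholomorphically to $\Delta$. If $t$ is a reduced local equation for it, then $(t,\bar z\circ g)$ are local coordinates, and $w\circ g$ is $t^e$ times a unit. Absorbing an $e$-th root of the unit into $t$ gives (3.1). The fibre is thus discrete and compact. ∎

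## Appendix B. Proof of Theorem 4.1

The proof combines three classical ideas. The first is the Steinhaus-type regularity argument for functional equations [12]. The second is Abel's elimination of unknown functions [1]. The third is the principle, familiar from Chisini's conjecture [15], that a generic covering is determined by its branch locus. No result on that conjecture is used.

### B.1. Reduction to a Local Statement

An injective polynomial map of $\mathbb R^d$ has open image, so its Jacobian determinant is not identically zero. Images and preimages of null sets under such a map are null. Also, the absolutely continuous part of a product measure is the product of the absolutely continuous parts. Taking these parts in $f_*\mu=g_*\nu$ gives

$$f_*(p\,dx)=g_*(q\,dy),\qquad p=\prod_ip_i(x_i),\quad q=\prod_jq_j(y_j),\quad \int p>0 .$$

For $p\,dx$-almost every $x$ we therefore have $J_f(x)\ne0$ and $f(x)=g(y)$ with $J_g(y)\ne0$. So there is a ball $B$ of positive mass on which $h=g^{-1}\circ f$ is an analytic diffeomorphism onto its image. Writing $y=h(x)$,

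$$\prod_ip_i(x_i)=\Big|\frac{J_f(x)}{J_g(y)}\Big|\prod_jq_j(y_j)\qquad\text{a.e. on } B. \tag{B.1}$$

It suffices to prove that $k=h^{-1}$ is affine on some open set, for then $g=f\circ k$ identically. The map $k$ is algebraic. Every analytic continuation of it satisfies $f\circ k=g$, so Lemma 3.4(i) gives

$$|k(y)|\le C(1+|y|)\qquad\text{on all complex branches.} \tag{B.2}$$

We distinguish two cases, according to whether $dx_i\wedge dy_j\equiv0$ on $B$ for some $i,j$.

### B.2. The Case of a Shared Coordinate

After relabelling, suppose that $dx_1\wedge dy_1\equiv0$. Write $y=(y_1,\bar y)$. On a small complex polydisc, $k_1$ is then a function of $y_1$ alone, with nonzero derivative.

By (G4), for all but finitely many $c$, the finite map $f$ is generically injective on $H_c=\{x_1=c\}$. For these $c$, the map $f:H_c\to f(H_c)$ is the normalisation.

Fix $y_1$ such that $c=k_1(y_1)$ is one of these values. The map $g(y_1,\cdot)$ sends an open subset of $\mathbb C^{d-1}$ into $f(H_c)$. Hence it sends all of $\mathbb C^{d-1}$ there, and it does so dominantly. By the universal property of normalisation it lifts to a polynomial map $\mathbb C^{d-1}\to H_c$. By generic injectivity the lift agrees locally with $k(y_1,\cdot)$, and by (B.2) it is affine. By continuity, for all $y_1$ in a disc,

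$$k(y)=a(y_1)+A(y_1)\bar y,\qquad f\big(a(y_1)+A(y_1)\bar y\big)=g(y_1,\bar y)\quad\text{for all }\bar y\in\mathbb C^{d-1}. \tag{B.3}$$

The terms of degree $D$ in $\bar y$ give $f_{\rm top}(A(y_1)\bar y)=g_{\rm top}(0,\bar y)$. As $f_{\rm top}$ has finite fibres, $A$ is constant. It has rank $d-1$ because $k$ is locally invertible.

The function $a$ is algebraic, and (B.2) and (B.3) hold on all its branches. Let $y_1$ approach any $c^*\in\mathbb C$ on any branch. Then $a(y_1)$ has a finite limit $a^*$. The hyperplane $a^*+\operatorname{im}A$ is not contained in $R$, so we can choose $\bar y$ with $J_f(a^*+A\bar y)\ne0$. Inverting $f$ near this point in (B.3) shows that the branch is holomorphic at $c^*$. Thus $a$ is entire. By (B.2) it is affine, and so is $k$.

### B.3. Analytic Continuation of the Densities

Now suppose that no $dx_i\wedge dy_j$ vanishes identically on $B$. List the functions $x_1,\dots,x_d,y_1,\dots,y_d$ as $\ell_1,\dots,\ell_{2d}$, and the corresponding densities as $\rho_1,\dots,\rho_{2d}$. For $p\,dx$-almost every $x^0\in B$:

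- the covectors $d\ell_\alpha(x^0)$ are pairwise linearly independent;
- each $\ell_\alpha(x^0)$ is a Lebesgue point of $\rho_\alpha$ at which $\rho_\alpha$ is positive.

Fix such a point.

*Step 1: each $\log\rho_\alpha$ is essentially bounded near $\ell_\alpha(x^0)$.* For large $K$, each set $E_\beta=\{K^{-1}\le\rho_\beta\le K\}$ has density one at $\ell_\beta(x^0)$. Fix $\alpha$. Choose local coordinates $(t,s,u)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ centred at $x^0$, such that $t=\ell_\alpha-\ell_\alpha(x^0)$ and $\partial_s\ell_\beta(x^0)\ne0$ for all $\beta\ne\alpha$.

Let $|t|,|u|<\delta$. On $|s|<\delta$, the function $s\mapsto\ell_\beta(t,s,u)$ has derivative bounded away from zero, and its values are within $C\delta$ of $\ell_\beta(x^0)$. It therefore lies outside $E_\beta$ on a set of measure $o(\delta)$, uniformly in $t$ and $u$.

For small $\delta$, Fubini's theorem now shows that for almost every $|t|<\delta$ there is a point $(t,s,u)$ at which (B.1) holds and $\ell_\beta\in E_\beta$ for all $\beta\ne\alpha$. At that point, (B.1) bounds $\rho_\alpha$ above and away from zero, uniformly in $t$.

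Put $w_\alpha=\log\rho_\alpha$ for $\alpha\le d$ and $w_\alpha=-\log\rho_\alpha$ for $\alpha>d$. Near $x^0$ we obtain, in the sense of distributions,

$$\sum_\alpha w_\alpha(\ell_\alpha)=\log|J_f(x)/J_g(y)|. \tag{B.4}$$

*Step 2: each $w_\alpha$ solves a linear differential equation with algebraic coefficients.* Let $\mathcal N$ be the ring of algebraic analytic functions on a small connected neighbourhood of $x^0$. It is an integral domain, and it is stable under the vector fields $\partial/\partial x_i$ and $\partial/\partial y_j$. Fix $\alpha$. For each $\beta\ne\alpha$, one of these fields, say $\partial_\beta$, satisfies $\partial_\beta\ell_\beta=0$ and $\partial_\beta\ell_\alpha\ne0$.

One differentiation of (B.4) gives a finite relation

$$\sum_\beta\sum_n a_{\beta n}\,w_\beta^{(n)}(\ell_\beta)=b,\qquad a_{\beta n},\,b\in\mathcal N,$$

in which $w_\alpha$ occurs. If $a=a_{\beta n}\ne0$ for some $\beta\ne\alpha$, apply the operator $a\,\partial_\beta-(\partial_\beta a)$. This removes the term $(\beta,n)$ and creates no new term with index $\beta$. Indices that were absent remain absent. The top order of $w_\alpha$ rises by one, and its coefficient is multiplied by $a\,\partial_\beta\ell_\alpha\ne0$.

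Eliminating the indices $\beta\ne\alpha$ one after another, we reach

$$\sum_{n\le r}a_n\,w_\alpha^{(n)}(\ell_\alpha)=b,\qquad a_n,\,b\in\mathcal N,\quad a_r\ne0 .$$

Use the coordinate system, $x$ or $y$, that contains $\ell_\alpha$. The relation is a smooth family of distributional identities in $\ell_\alpha$, parametrised by the other coordinates. Fixing these at general values gives the required equation.

A distributional solution of such an equation is analytic wherever the leading coefficient is nonzero. The coefficients have finitely many branch points and poles, and the branches of the leading coefficient have finitely many zeros. So, after moving $x^0$ slightly, each $w_\alpha$ is an analytic germ that continues along every path in $\mathbb C\setminus\Sigma_\alpha$, where $\Sigma_\alpha$ is finite.

### B.4. Comparison of the Branch Loci

Call the hyperplanes $\{\ell_\alpha=\sigma\}$ with $\sigma\in\Sigma_\alpha$ *exceptional*. They lie in $x$-space or $y$-space, as appropriate. Let $Z\subset\mathbb C^d$ be a proper algebraic set that contains

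- the critical values of $f$ and of $g$;
- the points over which $g$ is not proper;
- the images of the exceptional hyperplanes under $f$ or $g$, respectively.

Both maps are finite coverings over $\mathbb C^d\setminus Z$, and we may assume that $z^0=f(x^0)\notin Z$. A path in $\mathbb C^d\setminus Z$ starting at $z^0$ has an $f$-lift from $x^0$ and a $g$-lift from $h(x^0)$. Along these lifts, (B.4) continues to

$$J_f(x)/J_g(y)=\pm\exp\sum_\alpha w_\alpha(\ell_\alpha). \tag{B.5}$$

*Step 1: the indices agree.* Let $z$ be a general point of $\Delta$. Then $Z$ coincides with $\Delta$ near $z$, and Lemma 3.4(iii) applies to both maps. By Lemma 3.4(ii), neither fibre over $z$ meets an exceptional hyperplane.

Consider any path as above that ends in a sufficiently small neighbourhood $U$ of $z$. By properness, its lifts end near points $x^*\in f^{-1}(z)$ and $y^*\in g^{-1}(z)$. Let $e_f$ and $e_g$ be the indices at these points.

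The germs of the $w_\alpha$ reached along the path extend holomorphically to discs around $\ell_\alpha(x^*,y^*)$. So the right side of (B.5) stays bounded, and bounded away from zero, as we go on towards $z$ within $U\setminus\Delta$. By (3.1), the modulus of the left side is comparable to

$$|w|^{1-1/e_f}\big/|w|^{1-1/e_g},$$

where $w$ is the local equation of $\Delta$. Therefore

$$e_f=e_g. \tag{B.6}$$

*Step 2: $g$ contracts no hypersurface.* A general $z\in\Delta$ has a preimage $x^*\in R$, at which $e_f\ge2$. Since $\mathbb C^d\setminus f^{-1}(Z)$ is connected, some $f$-lift ends near $x^*$. By (B.6), $z$ is a critical value of $g$.

Hence some irreducible component $Y$ of $\{J_g=0\}$ dominates $\Delta$. By Lemma 3.4(ii),

$$\deg Y\ge d(D-1)\ge\deg J_g,$$

so $Y$ is the whole critical set of $g$. An irreducible hypersurface whose image has smaller dimension would lie in this set, and so would equal $Y$. But $Y$ dominates $\Delta$, so there is no such hypersurface. In particular, every component of $g^{-1}(\Delta)$ dominates $\Delta$.

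*Step 3: $k$ is single-valued.* Since $f$ is a covering over $\mathbb C^d\setminus\Delta$, the germ $k$ continues along every path in $\mathbb C^d\setminus g^{-1}(\Delta)$. The fundamental group of this set is generated by loops that run to a general point $y^*$ of a component of $g^{-1}(\Delta)$, circle that component once, and return. We may choose these loops to avoid $g^{-1}(Z)$.

By Step 2, $g(y^*)$ is a general point of $\Delta$. The image under $g$ of the small circle winds $e_g$ times around $\Delta$. By (B.6) and (3.1), its $f$-lift is closed. So $k$ has trivial monodromy.

By (B.2) and Riemann's extension theorem, $k$ is entire. By (B.2) and Liouville's theorem, it is affine. ∎

## Appendix C. Proofs of Theorems 4.4 and 4.6

### C.1. Proof of Theorem 4.4

We use induction on $d$. The statement also makes sense for $d=1$, where it holds because degrees multiply under composition.

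Let $X\sim\mu$ and $Y=h(X)$. Each $Y_j$ has infinite support, since otherwise a nonzero polynomial would vanish on $\operatorname{supp}\mu$. The situation is thus symmetric in $X$ and $Y$.

Form a directed graph on the $2d$ coordinates. Draw $x_i\to y_j$ if $x_i$ occurs in $h_j$, and $y_j\to x_i$ if $y_j$ occurs in $(h^{-1})_i$.

*Case 1: the graph is not strongly connected.* Then some non-empty proper set of coordinates, $x_I$ together with $y_J$, contains all its predecessors. The maps $h_J$ and $(h^{-1})_I$ are mutually inverse polynomial maps between $\mathbb R^I$ and $\mathbb R^J$. So $0<|I|=|J|<d$, and $h_J$ is affine by induction.

For $u\in\mathbb R^I$, the map $h_u=h_{J^c}(u,\cdot)$ has a polynomial inverse. As $X_I$ is a function of $Y_J$, it is independent of $Y_{J^c}$. Hence $h_u(X_{I^c})$ has the law of $Y_{J^c}$ for almost every $u$, and by continuity for every $u\in\operatorname{supp}X_I$. By induction $h_u$ is affine for these $u$. Its coefficients are polynomials in $u$, so it is affine for all $u$.

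The law of $X_{I^c}$ is not carried by a hyperplane, so the affine maps that preserve it form a compact group. Indeed, a normalised limit of an unbounded sequence of them would be a nonzero affine map that vanishes almost surely. Averaging $|v|^2$ over this group gives an invariant quadratic polynomial $Q$ that tends to infinity.

Fix $u_0\in\operatorname{supp}X_I$. The identity $Q\circ h_{u_0}^{-1}\circ h_u=Q$ holds for $u\in\operatorname{supp}X_I$, hence for all $u\in\mathbb R^I$. The coefficients of $h_u$ are therefore bounded polynomials in $u$, so they are constant. Thus $h$ is affine.

*Case 2: the graph is strongly connected.* Then every vertex has at least two successors. For if $x_i$ occurred only in $h_j$, the $i$-th column of $h'$ would be a multiple of $e_j$. The $j$-th column of $(h^{-1})'$ would then be a multiple of $e_i$, and no edge would leave $\{x_i,y_j\}$.

For a coordinate $\ell$, put $T_\ell(t)=\mathbb P(|\ell|>t)$. If $x_i$ occurs in a polynomial $P$, write $P=a(x_{-i})x_i^n+(\text{lower powers of }x_i)$, where $n\ge1$ and $x_{-i}$ denotes the other coordinates. Choose $u\in\operatorname{supp}X_{-i}$ with $a(u)\ne0$. Then

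$$|P(x)|\ge\tfrac12|a(u)|\,|x_i|^n\qquad\text{for } x_{-i}\text{ near }u\text{ and }|x_i|\text{ large}. \tag{C.1}$$

By independence, there is $c\in(0,1)$ such that every edge $\ell\to\ell'$ gives

$$T_{\ell'}(ct)\ge c\,T_\ell(t)\qquad\text{for large }t. \tag{C.2}$$

So the $2d$ variables are either all bounded or all unbounded.

Suppose that they are bounded. Let $b=\max\operatorname{supp}Y_1$ and $F=\operatorname{supp}\mu\cap\{h_1=b\}$. Each point of $F$ lies in an open cube on which some $\partial_ih_1$ has no zero. All points of $F$ in this cube have the same $i$-th coordinate. Otherwise, exchanging the $i$-th coordinates of two of them would produce a point of $\operatorname{supp}\mu$ with $h_1>b$. By compactness, $F$ lies in finitely many coordinate hyperplanes.

Now $h(F)$ is $\{b\}$ times a product of infinite sets. Hence some polynomial $x_i-s$, written in the variables $y$, vanishes on the whole hyperplane $\{y_1=b\}$. So $y_1-b$ divides the irreducible element $x_i-s$ of $\mathbb R[x]=\mathbb R[y]$, and the two are proportional. Then no edge enters $\{x_i,y_1\}$, which contradicts strong connectivity.

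So all variables are unbounded. We next use a tail-squaring argument of the kind introduced by Zinger [21]. If $x_i\to y_j$ and $x_i\to y_l$ with $j\ne l$, then one point $u$ serves in (C.1) for both $h_j$ and $h_l$. After decreasing $c$,

$$c\,T_{x_i}(t)\le\mathbb P(|Y_j|>ct,\ |Y_l|>ct)=T_{y_j}(ct)\,T_{y_l}(ct)$$

for large $t$. The same holds with $x$ and $y$ exchanged. Hence $T=c^{-1}\max_\ell T_\ell$ satisfies $T(t)\le T(ct)^2$ for large $t$. For large $t_0$ this gives $T(c^{-n}t_0)\le2^{-2^n}$, so all tails decay faster than any power.

Suppose finally that $x_i$ occurs in a monomial of $h_j$ of degree at least two. In (C.1) for $P=h_j$, either $n\ge2$, or $n=1$ and $a$ is non-constant. In the latter case $a$ is unbounded on $\operatorname{supp}X_{-i}$, by (C.1) applied to $a$. In both cases, for every $K$ there is $c_K>0$ such that

$$T_{y_j}(Kt)\ge c_K\,T_{x_i}(t)\qquad\text{for large }t .$$

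Follow a path from $y_j$ back to $x_i$, use (C.2), and choose $K$ large. We obtain $T_{x_i}(2t)\ge c'\,T_{x_i}(t)>0$ for large $t$. This bounds the tail below by a power of $t$, a contradiction. So $h$ is affine. ∎

### C.2. Proof of Theorem 4.6

Write $\psi=\psi_{f_*\mu}$.

*(i)* The minimum of $\psi$ is zero. If $\psi(g,r)=0$, then $g\circ r\circ f=f$ on $\operatorname{supp}\mu$, hence everywhere. So $h=r\circ f$ has the polynomial left inverse $r_0\circ g$. This is a two-sided inverse, because $h$ has open image. Since $h_*\mu$ is a product measure, Theorem 4.4 and (L) give $h\in\tilde{\mathrm M}_d$, and $g=f\circ h^{-1}$.

The function $\psi_\lambda(g,r)$ is jointly continuous in $(\lambda,g,r)$, by Skorokhod's representation and dominated convergence. So every limit point of $(g_n,r_n)$ is a zero of $\psi$.

*(ii)* All moments of $f_*\mu$ are finite, and the maps in $\Xi_{N,\kappa}$ have derivatives of uniformly polynomial growth. A Strassen coupling therefore gives $\sup|\psi_\lambda-\psi|\le C\pi(\lambda,f_*\mu)$. As in Theorem 4.3, it remains to show that $\psi(g,r)\ge c\operatorname{ct}(r\circ f)$.

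Suppose instead that $\psi(g_n,r_n)/t_n\to0$, where $h_n=r_n\circ f$ and $t_n=\operatorname{ct}(h_n)>0$. By (i), after passing to a subsequence and changing the source coordinates by an element of $\tilde{\mathrm M}_d$, we can write

$$h_n=q_n+t_nV_n .$$

Here $q_n\to\mathrm{id}$ acts coordinatewise, and $V_n$ converges to a polynomial field $V$ that does not.

The measure $(q_n)_*\mu$ is a product. Apply (2.1) to $(h_n)_*\mu$ and expand to first order in $t_n$, which the moments permit. For every product test function we obtain

$$\mu(V\cdot\nabla\varphi)=\sum_i\mu\big(V_i\,\varphi_i'(x_i)\big)\prod_{j\ne i}\mu^j(\varphi_j).$$

Let $\mu^{-i}$ be the product of the factors other than $\mu^i$. The last identity says that $\operatorname{div}(U\mu)=0$ for the polynomial field with components $U_i=V_i-\int V_i\,d\mu^{-i}$.

By a cut-off argument we may test this equation against $\varphi_i(x_i)P(x_{-i})$, for any polynomial $P$. The result is $(a\mu^i)'=b\mu^i$, with the polynomials

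$$a=\int U_iP\,d\mu^{-i},\qquad b=\sum_{j\ne i}\int U_j\,\partial_jP\,d\mu^{-i}.$$

If $\mu^i$ has no rational score, then $a=0$ for every $P$. Taking $P=U_i(s,\cdot)$ and evaluating at $x_i=s$, for each $s$, shows that $U_i=0$.

At most one index $i$ remains, and for it $b=0$. The finite signed measure $a\mu^i$ is then a multiple of Lebesgue measure, so again $a=0$ and $U_i=0$. Thus $V$ acts coordinatewise, a contradiction.

*(iii)* We approximate a measure-preserving flow by polynomial maps. Such flows are a standard source of non-uniqueness; see [3]. Let $(a_i\mu^i)'=b_i\mu^i$ for $i=1,2$, and set

$$V=\big(a_1(x_1)b_2(x_2),\ -b_1(x_1)a_2(x_2),\ 0,\dots,0\big).$$

Then $\operatorname{div}(V\mu)=0$. The moments give $\mu^2(b_2)=0$. Also $b_2\ne0$, because $a_2\mu^2$ is finite and nonzero. So $b_2$ is not constant, and $V$ does not act coordinatewise.

Let $F_t$ be the local flow of $V$. It preserves $\mu$ where it is defined, because $\frac{d}{dt}\mu(\varphi\circ F_t)=\mu(V\cdot\nabla(\varphi\circ F_t))=0$. Fix an integer $n>1/\gamma$, and let $h_t$ be the Taylor polynomial of $F_t$ of order $n$ in $t$. It is a polynomial in $(t,x)$.

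The map $e_t=\mathrm{id}-h_{-t}\circ h_t$ is divisible by $t^{n+1}$, and only its first two coordinates can be nonzero. Regard it as $\mathbb R^2$-valued, and write $\mathbb R^m=\mathbb R^d\times\mathbb R^2\times\mathbb R^{m-d-2}$. Define

$$g_t(x)=\big(h_t(x),e_t(x),0\big),\qquad r_t(z,\zeta,\cdot)=h_{-t}(z)+(\zeta,0).$$

Then $r_t\circ g_t=\mathrm{id}$ and $g_0=f$. For $0\le t\le1$, these pairs lie in a fixed set $\Xi_{N,\kappa}$.

Let $B_t=\{|x|<t^{-\theta}\}$, with $\theta>0$ sufficiently small. For small $t$, the flow exists on $B_t$ up to time $t$ and moves points by at most $1$. Taylor's theorem gives $|g_t-f\circ F_t|\le Ct^n$ on $B_t$. The moments give $\mu(B_t^c)\le Ct^n$, and $(F_t)_*(\mu|_{B_t})\le\mu$. Hence

$$\pi\big((g_t)_*\mu,\ f_*\mu\big)\le Ct^n .$$

On input $(g_t)_*\mu$, a rule with the first property returns $(g,r)$ with $g=g_t\circ k_t$ and $k_t\in\tilde{\mathrm M}_d$. Both $k_t=r_t\circ g$ and $k_t^{-1}=r\circ g_t$ are bounded. Since $g_t\circ h_{-t}=f+O(t^{n+1})$ in coefficient norm,

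$$r\circ f=k_t^{-1}\circ(\mathrm{id}-tV)+O(t^2).$$

So $\operatorname{ct}(r\circ f)\ge ct$ for small $t$. As $n\gamma>1$, the second property fails. ∎
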